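# A Square-Root Law for Intermittent Encryption in Linear Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a sensor must encrypt the Kalman innovations of a linear Gaussian system, when the cipher is ideal and the eavesdropper knows which packets are encrypted. Hu et al. showed that encrypting with probability $\varsigma$ yields the fraction $\varsigma$ of the excess error covariance that permanent encryption imposes on the eavesdropper. Here the decisions may depend causally on the data and on private random numbers. For a steady-state filter and any fixed encryption matrix whose encrypted part affects the estimate, we construct a strategy that leaves the eavesdropper, at every moment, with exactly the estimate it has under permanent encryption. Let $r$ be the smallest modulus of the modes excited by the encrypted part. The least expected number of encryptions needed for this in $k$ steps has order $\sqrt k+k\sqrt{1-r}$ if $r\le1$, and $\sqrt{\min\{k,r/(r-1)\}}$ if $r>1$, with constants depending only on the state dimension. For unstable systems with any initial covariance, under a stabilizability condition that whole-packet encryption always meets, $O(\sqrt k)$ expected encryptions keep the eavesdropper's mean squared error (MSE) within an additive constant of its maximum. For stable systems with a steady-state filter and encryption frequency $\mu\to0$, the optimal excess MSE is asymptotic to an explicit multiple of $\mu\ln(1/\mu)$.

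## I. Introduction

A wireless sensor that reports to a remote estimator can be heard by anyone nearby. Artificial noise [1] and deliberate packet withholding [2] reduce this leakage, but they rely on a channel advantage or lower the user's accuracy. State-secrecy codes [3] push the eavesdropper's error towards the open-loop error by recoding the packets with the help of acknowledgments. Short keys can also cause large distortion if the transmitted data are suitably mirrored or shifted [4]. Conventional encryption preserves the user's estimate and needs no feedback, but it is costly for a small sensor.

This cost has motivated encryption scheduling [5], [6] and the linear encryption scheme of Shang and Chen [7], which protects only some components of a packet. Hu, Chen, Weng, Wang and Yu [8] applied that scheme to the innovation at random or periodic moments. They computed the limiting MSE of the eavesdropper for stable systems and gave conditions for its unboundedness in unstable ones. More recently, Hu, Liu, Shang and Shu [9] considered transmitted measurements. They obtained divergence rates, a sufficient Bernoulli encryption probability, and a characterization of the directions with unbounded error.

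The schedules in [8] and [9] are independent of the transmitted values. When innovations are sent, such a schedule loses privacy with every plaintext packet. We show that a data-dependent schedule can avoid this loss altogether, with the encryption scheme and the eavesdropper of [8] unchanged. The contributions are the following.

- For a steady-state filter, we determine the least expected number of encryptions that reproduces the eavesdropper's estimate under permanent encryption. The bounds match up to a factor depending only on the state dimension, uniformly over systems and horizons (Theorem 1).
- For unstable systems satisfying a stabilizability condition, and with any initial covariance, we keep the MSE within an additive constant of its maximum. The optimal expected cost has order $\sqrt k$ if there is a mode on the unit circle and is bounded otherwise. Data-independent schedules need $k-O(1)$ encryptions (Theorem 2).
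- For stable systems with a steady-state filter, we find the exact small-budget asymptotics of the optimal excess MSE over all causal strategies. It exceeds the optimum in [8] by an unbounded factor (Theorem 3).

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\top$ and $H$ denote transpose and conjugate transpose. Symmetric matrices are ordered by semi-definiteness. We write $a_+=\max\{a,0\}$, apply $\mathrm{sgn}$ componentwise, and let $\phi$ be the standard normal density. Identities between random variables hold almost surely.

## II. Preliminary

### A. System Description

As in [8], the plant is
$$x_k=Ax_{k-1}+Bw_{k-1},\qquad z_k=Cx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$ and $z_k\in\mathbb R^m$. The initial state $x_0\sim\mathcal N(x_{0|0},P_{0|0})$ and the white noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are independent, and $Q,R>0$. The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. The matrix $C$ has full row rank, so $m\le n$.

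The sensor runs the Kalman filter
$$x^s_{k|k}=Ax^s_{k-1|k-1}+K^s_k\varepsilon_k,\qquad \varepsilon_k=z_k-CAx^s_{k-1|k-1}, \tag{2}$$
with error covariance $P^s_{k|k}$. We use three standard facts [10]. The innovations $\varepsilon_k$ are independent, centered and Gaussian. The error $x_k-x^s_{k|k}$ is independent of $\varepsilon_1,\dots,\varepsilon_k$. Finally, $P^s_{k|k}$, $K^s_k$ and $\mathrm{Cov}(\varepsilon_k)$ converge to limits $P^s_+$, $K^s$ and $\Sigma>0$.

### B. Linear Encryption Scheme

Fix a nonsingular $\tilde S=[\bar S;S]\in\mathbb R^{m\times m}$, where $\bar S$ has $\bar m\ge1$ rows. In an encrypted packet, $\bar S\varepsilon_k$ is enciphered and $S\varepsilon_k$ stays readable. Whole-packet encryption ($\bar m=m$) is denoted by $S=0$. The user holds the key and always recovers (2). The cipher is ideal, in that the eavesdropper learns nothing from the ciphertext.

### C. Intermittent Strategies

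Let $\varsigma_k=1$ if packet $k$ is encrypted and $\varsigma_k=0$ otherwise, and put $N_k=\sum_{i\le k}\varsigma_i$. The eavesdropper knows the model and the strategy, and it observes
$$\mathcal I_{1:k}=\{(\varsigma_i,y_i)\}_{i\le k},\qquad y_i=\begin{cases}\varepsilon_i,&\varsigma_i=0,\\ S\varepsilon_i,&\varsigma_i=1.\end{cases} \tag{3}$$
Its estimate is $x_{k|k}=\mathbb E[x_k|\mathcal I_{1:k}]$, with covariance $P_{k|k}=\mathrm{Cov}(x_k|\mathcal I_{1:k})$. It therefore exploits all information carried by the decisions themselves.

A strategy is *causal* if $\varsigma_k$ is a function of $\varepsilon_1,\dots,\varepsilon_k$ and a private random seed that is independent of the plant. It is *data-independent* if it uses only the seed. The stochastic, deterministic and single strategies of [8] are all data-independent.

Let $\bar x_k$ and $\mathfrak P_{k|k}$ be the eavesdropper's estimate and covariance under permanent encryption, $\varsigma_k\equiv1$. For $S=0$ these are the open-loop quantities $\mathbb E[x_k]$ and $\mathrm{Cov}(x_k)$. Theorems 1 and 2 of [8] rest on the identity
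$$\mathbb E[P_{k|k}]=(1-\varsigma)P^s_{k|k}+\varsigma\,\mathfrak P_{k|k} \tag{4}$$
for Bernoulli encryption with probability $\varsigma$.

Define the *privacy gap* $D_k\triangleq\mathfrak P_{k|k}-\mathbb E[P_{k|k}]$, and call a strategy *lossless* if $x_{k|k}=\bar x_k$ for every $k$. Two questions are addressed.

- How small can $\mathbb E[N_k]$ be if the strategy is lossless, or if its gap is bounded?
- In a stable system, how large can the eavesdropper's MSE be made at a small encryption frequency?

*Remark 1:* Several ideas used below come from other areas. Data-dependent erasure was used for perfect privacy in [11], and [12] achieves perfect privacy for Markov sources with a bounded expected number of erasures. Those works protect fixed discrete variables, whereas here the protected state absorbs every new packet. The fact that selective deletion can disguise a Gaussian mean underlies lower bounds for missing data [13]. The posterior update in (13) is a linear-tilt form of Eldan's stochastic localization [14], [15]. Lemma 3 is a Turán-type inequality, proved by an averaging argument of the kind used in [16]. Innovation thresholds, which appear in Theorem 3, are familiar from event-based transmission [17].

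## III. Main Results

We first isolate the part of the estimate that encryption can hide. Let $\tilde\varepsilon_k=\bar S\varepsilon_k-\mathbb E[\bar S\varepsilon_k|S\varepsilon_k]$ and
$$\eta_k=\mathrm{Cov}(\tilde\varepsilon_k)^{-1/2}\tilde\varepsilon_k,\qquad G_k=\mathrm{Cov}(K^s_k\varepsilon_k,\eta_k). \tag{5}$$
The $\eta_k$ are independent $\mathcal N(0,I_{\bar m})$ vectors and are independent of $\{S\varepsilon_i\}$. The pair $(S\varepsilon_k,\eta_k)$ determines $\varepsilon_k$. Since the filter converges, $G_k$ has a limit $G$. Put
$$h_k=\sum_{i=1}^kA^{k-i}G_i\eta_i,\qquad \hat h_k=\mathbb E[h_k|\mathcal I_{1:k}]. \tag{6}$$

**Lemma 1.** Every causal strategy satisfies $x_{k|k}=\bar x_k+\hat h_k$ and
$$\mathbb E[P_{k|k}]=P^s_{k|k}+\mathrm{Cov}(h_k-\hat h_k),\qquad D_k=\mathrm{Cov}(\hat h_k)\ge0. \tag{7}$$
A data-independent strategy has
$$D_k=\sum_{i=1}^k\Pr(\varsigma_i=0)\,A^{k-i}G_iG_i^\top(A^{k-i})^\top. \tag{8}$$

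**Proof:** See Appendix A. $\square$

Thus $\mathfrak P_{k|k}$ is the largest attainable value of $\mathbb E[P_{k|k}]$, and a strategy is lossless exactly when it attains this value at every moment.

**Lemma 2.** Let $1\le\ell\le k$, $\varphi\in\mathbb R^n$ and $a_i=\|\varphi^\top A^{k-i}G_i\|$. Every causal strategy satisfies
$$\frac1{3\sqrt\ell}\sum_{i=k-\ell+1}^ka_i\le\mathbb E|\varphi^\top\hat h_k|+\left(\frac{2\,\mathbb E[(\varphi^\top h_k)^2]}{\sqrt\ell}\,\mathbb E[N_k-N_{k-\ell}]\right)^{1/2}. \tag{9}$$

**Proof:** See Appendix B. $\square$

**Lemma 3.** For each $d$ there is a constant $L_d\ge1$ with the following property. Let $A$ be any $d\times d$ matrix whose eigenvalues have modulus at least $r>0$, and let $G$ be any matrix with $d$ rows. For integers $a\ge0$ and $T\ge d$, put $H_t=A^{-t}GG^\top(A^{-t})^\top$ and $\Gamma=\sum_{t=a+1}^{a+T}H_t$.

1. If $r^T\ge1/2$, then $H_{a+T+t}\le(L_d/T)\Gamma$ for $1\le t\le2dT$.
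2. If $r^T\ge3d$, then $H_{a+T+t}\le4^{-j}(L_d/T)\Gamma$ for all integers $j\ge0$ and $t>jdT$.

**Proof:** See Appendix C. $\square$

Theorems 1 and 3 use the following assumption.

**Assumption 1.** $P_{0|0}=P^s_+$, so that $G_k=G$ for all $k$, and $G\ne0$.

The condition $G\neq0$ only excludes the case in which encryption has no effect.

### A. Lossless Intermittent Strategy

Let $r$ be the smallest modulus of an eigenvalue of $A$ restricted to the reachable subspace of $(A,G)$. The optimal cost will be expressed through
$$\Phi_r(k)\triangleq\begin{cases}\sqrt k+k\sqrt{1-r},&r\le1,\\[2pt] \sqrt{\min\{k,\ r/(r-1)\}},&r>1.\end{cases} \tag{10}$$

The strategy is based on a cancellation. The sensor is slightly more willing to disclose an innovation that points against the part of the estimate already hidden. A disclosed innovation then moves the eavesdropper's estimate directly, and also moves it in the opposite direction through what it reveals about the past. We make the two effects cancel exactly. For this, the sensor needs a bounded private variable that is correlated with the hidden part.

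**Definition 1.** Let $X$ be a random vector in $\mathbb R^d$ and let $\Gamma\ge0$. A random vector $\psi$ is a *$\Gamma$-cover* of $X$ given the information $\mathcal G$ if
$$\mathbb E[X|\mathcal G]=\mathbb E[\psi|\mathcal G]=0,\qquad\mathbb E[X\psi^\top|\mathcal G]=I,\qquad\psi^\top\Gamma\psi\le16d. \tag{11}$$

The strategy is assembled from *stages*. The inputs of a stage are:

- an $I$-cover $\psi$ of a vector $X_0$;
- deterministic vectors $g_1,\dots,g_\ell\in\mathbb R^d$, where $\ell=\infty$ is allowed;
- independent $\mathcal N(0,1)$ scalars $\zeta_t$, independent of $(X_0,\psi)$.

Put $X_t=X_0+\sum_{i\le t}g_i\zeta_i$. The stage either hides $\zeta_t$ ($\gamma_t=1$) or discloses it ($\gamma_t=0$). Write $o_t=(1-\gamma_t)\zeta_t$, and call $\mathcal G_t=\{(\gamma_i,o_i)\}_{i\le t}$ the *record*. For a parameter $\sigma\in(0,1)$, the stage runs as follows.

*Initialization.* Let $R_\sigma=1/(4\sqrt d\,\sigma^2)$, and let $\pi_0$ be $\mathcal N(0,\sigma^{-2}I)$ conditioned on the ball $\Theta=\{\|\theta\|\le R_\sigma\}$. Draw a private vector $\theta$ with density $1+\sigma^2\psi^\top\theta$ relative to $\pi_0$. Set $M_0=\sigma^2I$. Below, $\bar\theta_t$ and $V_t$ denote the mean and covariance of $\pi_t$.

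*Step $t$.* Abort if $\|M_{t-1}V_{t-1}-I\|>1/2$. Otherwise put
$$b_t=(M_{t-1}V_{t-1})^{-1}g_t,\qquad u_t(\theta)=b_t^\top(\theta-\bar\theta_{t-1}),\qquad\alpha_t=4R_\sigma\|g_t\|.$$
Using fresh private randomness, disclose $\zeta_t$ with probability
$$(1-2\alpha_t|\zeta_t|)_+\,\big(1-\zeta_tu_t(\theta)\big). \tag{12}$$
With $p_t=\mathbb E\min\{1,2\alpha_t|\zeta_t|\}$ and $\nu_t=\mathbb E[\zeta_t^2(1-2\alpha_t|\zeta_t|)_+]$, update
$$\pi_t=(1-o_tu_t)\,\pi_{t-1},\qquad M_t=M_{t-1}+\gamma_t\frac{\nu_t}{p_t}\,g_tb_t^\top. \tag{13}$$
If $g_t=0$, then $\zeta_t$ is disclosed and nothing is updated.

*Output, if $\ell<\infty$.* Let $\Lambda_t=\sigma^2I+\sum_{i\le t}b_ib_i^\top$ and $\Gamma'=\sum_{t\le\ell}g_tg_t^\top$. Let $\chi$ be $\mathrm{sgn}(\Lambda_\ell^{1/2}(\theta-\bar\theta_\ell))$ minus its $\pi_\ell$-mean, and let $\Omega=M_\ell\,\mathbb E_{\pi_\ell}[(\theta-\bar\theta_\ell)\chi^\top]$. Abort if $\Omega$ is singular or $\|\Omega^{-1}\Gamma'^{1/2}\|>2$. Otherwise output $\psi'=(\Omega^{-1})^\top\chi$.

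All abort decisions are functions of the record.

**Lemma 4.** For every $d$ and $L\ge1$ there are $\sigma,\epsilon\in(0,1)$ and $c>0$, depending only on $(d,L)$, such that the following hold whenever $\sup_t\|g_t\|\le\epsilon$ and $\sum_t\|g_t\|^2\le L$.

1. $\mathbb E[X_t|\mathcal G_t]=0$ after every executed step.
2. The expected number of hidden scalars is at most $c\sum_t\|g_t\|$.
3. The stage aborts with probability at most $1/4$.
4. If $\ell<\infty$ and the stage does not abort, then $\psi'$ is a $\Gamma'$-cover of $X_\ell$ given $\mathcal G_\ell$.

**Proof:** See Appendix D. $\square$

**Theorem 1:** Consider the system (1) and any encryption matrix $\tilde S$, under Assumption 1. There is a constant $c_n$, depending only on $n$, for which the following statements hold.

1. There is a lossless causal strategy with $\mathbb E[N_k]\le c_n\Phi_r(k)$ for all $k\ge1$. In particular, it gives $\mathbb E[P_{k|k}]=\mathfrak P_{k|k}$ for all $k$.
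2. Every causal strategy with $D_1=\dots=D_k=0$ has $\mathbb E[N_k]\ge\Phi_r(k)/(576\mathrm e^4)$.
3. Every data-independent strategy with $D_1=\dots=D_k=0$ has $N_k=k$.

**Proof:** The vector $h_k$ lies in the reachable subspace of $(A,G)$, and by Lemma 1 all three statements concern only $h_k$. We therefore restrict $A$ to this subspace, of dimension $d\le n$, so that $(A,G)$ is controllable.

1) If $r=0$, permanent encryption suffices, since $\Phi_0(k)\ge k$. Let $r>0$. Then
$$A^{-k}h_k=\sum_{t\le k}A^{-t}G\eta_t.$$
We process the components of each $\eta_t$ one at a time and write $X$ for the running sum. A packet is encrypted if at least one of its components is hidden.

*Construction.* Apply Lemma 4 with $L=2n^2L_d$, and put
$$T_0=\max\{n,\lceil L_d/\epsilon^2\rceil\},\qquad T_j=2^jT_0.$$
A stage of *level* $j$ occupies $T_j$ consecutive packets. Its *Gramian* is the sum of $H_t$ over those packets, which is positive definite by controllability. The top level $J$ is defined as follows.

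- If $r<1$, then $J$ is the least $j\ge0$ with $r^{T_j}<1/2$. Bernoulli's inequality gives $T_J\ge1/(2(1-r))$.
- If $r=1$, then $J=\infty$.
- If $r>1$, then $J$ is the least $j\ge1$ with $r^{T_{j-1}}\ge3d$. In this case a stage of level $J$ occupies all remaining packets. Minimality and $\ln r\ge(r-1)/r$ give $T_J\le\max\{2T_0,\ 4\ln(3d)\,r/(r-1)\}$.

The strategy starts at level 0, where everything is hidden. Let $\Gamma$ be the Gramian of such a stage and let $Y\sim\mathcal N(0,\Gamma)$ be its contribution to $X$. Suppose $X$ has conditional mean zero before the stage. Since $Y$ is independent of the past,
$$\psi=\sqrt{\pi/2}\;\Gamma^{-1/2}\,\mathrm{sgn}(\Gamma^{-1/2}Y)$$
is a $\Gamma$-cover of $X$ after the stage.

Now suppose that a stage of level $j-1<J$, with Gramian $\Gamma$, has ended with a $\Gamma$-cover $\psi$ given the whole record so far. Conditionally on that record, $\Gamma^{1/2}\psi$ is an $I$-cover of $\Gamma^{-1/2}X$, and the future $\eta_t$ are independent of both. At level $j$ we run the stage of Lemma 4, taking as vectors $g$ the columns of $\Gamma^{-1/2}A^{-t}G$ for the packets $t$ of the new stage.

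Lemma 3 applies with $T=T_{j-1}$: part 1 for a finite stage and part 2 for the infinite one. In both cases
$$\|g\|^2\le L_d/T\le\epsilon^2,\qquad\sum\|g\|^2\le L,\qquad\sum\|g\|\le2n^2\sqrt{L_dT}. \tag{14}$$
Hence the hypotheses of Lemma 4 hold. If a finite stage does not abort, then $\Gamma^{-1/2}\psi'$ is a cover of $X$ with respect to the Gramian of that stage, so the next level can begin.

After an abort, the sensor hides any remaining components of the current packet and returns to level 0. It also returns to level 0 after completing a finite stage of level $J$.

*Losslessness.* The conditional mean of $X$ given the record is initially zero. It stays zero during executed steps, by Lemma 4. It also stays zero when an independent centered scalar is hidden unconditionally. Hence $h_k$ has conditional mean zero given the record at time $k$.

The record and $h_k$ depend only on $\{\eta_t\}$ and the seed, so further conditioning on $S\varepsilon_1,\dots,S\varepsilon_k$ changes nothing. These variables and the record together determine $\mathcal I_{1:k}$. The tower property gives $\hat h_k=0$.

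*Cost.* Here $c$ denotes constants depending only on $n$. By (14) and Lemma 4, a stage of level $j$ causes at most $c\sqrt{T_j}$ encryptions in conditional expectation, including the packet at which it may abort.

Fix $k$, and let $s_j$ be the expected number of stages of level $j$ that start by time $k$. Let $q$ be the smaller of $J$ and $\min\{j:T_j\ge k\}$. No level above $q$ starts by time $k$, and $T_q\le2T_0k$.

A stage of level $j<q$ is followed by one of level $j+1$ with conditional probability at least $3/4$. At most one stage starting by time $k$ has its successor starting after $k$. Thus $\frac34s_j\le s_{j+1}+1$, or equivalently $s_j+4\le\frac43(s_{j+1}+4)$. Since $4/3<\sqrt2$,
$$\mathbb E[N_k]\le c\sum_{j\le q}s_j\sqrt{T_j}\le c\,(s_q+4)\sqrt{T_q}. \tag{15}$$
Two starts of level $q$ are at least $T_q/2$ packets apart, so $s_q\le1+2k/T_q$.

If $r\le1$, then either $T_q\ge k$, or $q=J$ and $T_q\ge1/(2(1-r))$. In both cases (15) is at most $c(\sqrt{T_q}+k/\sqrt{T_q})\le c\,\Phi_r(k)$.

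If $r>1$, then either $T_q\ge k$ and $s_q\le3$, or $q=J$. In the latter case $s_q\le4/3$, because each infinite stage lasts forever with conditional probability at least $3/4$. Since $T_q\le c\min\{k,r/(r-1)\}$, (15) is again at most $c\,\Phi_r(k)$.

2) Let $w^HA=\lambda w^H$ with $|\lambda|=r$. By controllability we may normalize $\|w^HG\|=1$. Put $\bar r=r$ if $r\le1$ and $\bar r=1/r$ otherwise, and let
$$\ell=\min\{k,\lfloor1/(1-\bar r)\rfloor\},$$
with $\ell=k$ when $r=1$. Then $\bar r\ge1-1/\ell$, so $\bar r^{\,i}\ge1/\mathrm e$ for $0\le i<\ell$.

Let $r\le1$ and $\ell\le t\le k$. Then $\mathbb E|w^Hh_t|^2=\sum_{i<t}r^{2i}\le2\ell$, and $\|w^HA^{t-i}G\|\in[1/\mathrm e,1]$ for $t-\ell<i\le t$. Hence, for $\varphi$ equal to one of $\mathrm{Re}\,w$ and $\mathrm{Im}\,w$, the coefficients in Lemma 2 at time $t$ satisfy $a_i\le1$ and
$$\sum a_i\ge\sum a_i^2\ge\ell/(2\mathrm e^2).$$
Since $\hat h_t=0$, (9) gives
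$$\mathbb E[N_t-N_{t-\ell}]\ge\sqrt\ell/(144\mathrm e^4). \tag{16}$$
There are $\lfloor k/\ell\rfloor\ge k/(2\ell)$ disjoint windows of this kind, and $k/\sqrt\ell\ge\Phi_r(k)/2$. Summing (16) proves the claim.

If $r>1$, the same argument with $t=\ell$ and $w/r^{\ell-1}$ in place of $w$ gives (16). The claim follows from $\sqrt\ell\ge\Phi_r(k)/\sqrt2$.

3) By (8), $D_t\ge\Pr(\varsigma_t=0)GG^\top$, and $G\ne0$. $\square$

*Remark 2:* In (4), the value $\mathfrak P_{k|k}$ requires $\varsigma=1$. Theorem 1 attains it with almost surely finitely many encryptions if $r>1$, with $\Theta(\sqrt k)$ expected encryptions if $r=1$, and at frequency $\Theta(\sqrt{1-r})$ if $r<1$. The cost is governed by the smallest excited mode, not by $\rho(A)$. In [8], the filter may reach its steady state at a finite time $N$. Statement 1 then holds with $N$ added to the bound. Indeed, one encrypts the first $N$ packets, whose contribution to $h_k$ is centered and independent of the later record, and applies the construction to the rest.

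### B. Bounded-Gap Intermittent Strategy

An unstable system may also have fast stable modes, which make losslessness expensive. Such modes contribute only a bounded amount to the MSE, so we now leave them unprotected. Assumption 1 is not needed here.

**Theorem 2:** Consider the system (1) with $\rho(A)\ge1$ and any $P_{0|0}\ge0$. Suppose that $(A,G)$ is stabilizable, which is always true for $S=0$. The following statements hold, with constants that may depend on the system and on $\tilde S$.

1. There is a causal strategy with $\sup_k\|D_k\|<\infty$ and $\mathbb E[N_k]=O(\sqrt k)$. If $A$ has no eigenvalue on the unit circle, this strategy has $\sup_k\mathbb E[N_k]<\infty$.
2. If $A$ has an eigenvalue on the unit circle, every causal strategy with $\|D_k\|=o(k)$ has $\liminf_k\mathbb E[N_k]/\sqrt k>0$.
3. Every data-independent strategy with $\sup_k\|D_k\|<\infty$ has $\mathbb E[N_k]=k-O(1)$.

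**Proof:** For $S=0$, the Riccati equation reads $P^s_+=AP^s_+A^\top+BQB^\top-GG^\top$. If $w^HA=\lambda w^H$ with $w\ne0$ and $|\lambda|\ge1$, it follows that $\|w^HG\|^2\ge w^HBQB^\top w>0$. So $(A,G)$ is stabilizable, as was observed in [8, Appendix D].

1) Choose coordinates with $A=\mathrm{diag}(A_u,A_s)$, where $\rho(A_s)<1$ and the $d$ eigenvalues of $A_u$ have smallest modulus $r_u\ge1$. Partition $G_t$, $G$ and $h_k$ accordingly, and put
$$H_t=A_u^{-t}G_{u,t}G_{u,t}^\top(A_u^{-t})^\top,\qquad Z_t=A_u^{-t}(A_u^{-t})^\top.$$
The pair $(A_u^{-1},G_u)$ is controllable and $G_{u,t}\to G_u$. Hence there are $k_0$ and $c$ such that, for $t>k_0$,
$$H_t\le cZ_t,\qquad Z_t\le c\sum_{i=0}^{d-1}H_{t+i},\qquad Z_{t+1}\le cZ_t.$$
The last two inequalities give $\sum Z_t\le c'\sum H_t$ on every window of length at least $d$ after $k_0$. Apply Lemma 3 to $(A_u,I)$. Both of its conclusions then carry over to the present $H_t$ for $a\ge k_0$, with a larger constant.

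These conclusions and the positivity of the Gramians are all that the construction in Theorem 1 requires. We encrypt the first $k_0$ packets and then apply that construction to $h_{u,k}$. This gives $\hat h_{u,k}=0$ and $\mathbb E[N_k]\le k_0+O(\Phi_{r_u}(k))$. The stable part satisfies $\mathrm{Cov}(\hat h_{s,k})\le\mathrm{Cov}(h_{s,k})$, which is bounded. Now use (7).

2) Let $w^HA=\lambda w^H$ with $|\lambda|=1$. Then $\|w^HA^{k-i}G_i\|=\|w^HG_i\|\to\|w^HG\|>0$. For each large $k$, one of $\varphi=\mathrm{Re}\,w$ and $\varphi=\mathrm{Im}\,w$ therefore has $\sum_{i\le k}a_i\ge ck$, with $c>0$ independent of $k$. Moreover, $\mathbb E[(\varphi^\top h_k)^2]=O(k)$ and $\mathbb E|\varphi^\top\hat h_k|=o(\sqrt k)$. Apply (9) with $\ell=k$.

3) For a left eigenvector $w$ with $|\lambda|\ge1$, (8) gives $w^HD_kw\ge\sum_{i\le k}\Pr(\varsigma_i=0)\|w^HG_i\|^2$. Since $\|w^HG_i\|$ has a positive limit, $\sum_i\Pr(\varsigma_i=0)<\infty$. $\square$

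*Remark 3:* For $S=0$, statement 1 keeps the eavesdropper's MSE in every unit direction within a fixed constant of the open-loop variance in that direction. For innovation packets, this strengthens the total and directional unboundedness sought in [8] and [9].

### C. Threshold Intermittent Strategy

We finally consider stable systems with a budget too small for losslessness. Let $W=\sum_{i\ge0}(A^i)^\top A^i$, and let $\lambda_1$ be the largest eigenvalue of $G^\top WG$, with unit eigenvector $\varphi_1$. Define
$$\mathcal J(\mu)=\sup\ \limsup_{k\to\infty}\frac1k\sum_{t=1}^k\mathrm{Tr}\big(\mathbb E[P_{t|t}]-P^s_+\big),$$
where the supremum is over causal strategies with $\limsup_k\mathbb E[N_k]/k\le\mu$.

**Theorem 3:** Consider the system (1) with $\rho(A)<1$, under Assumption 1. As $\mu\to0$,
$$\mathcal J(\mu)=(2+o(1))\,\lambda_1\,\mu\ln(1/\mu). \tag{17}$$
This value is asymptotically attained by encrypting exactly when $|\varphi_1^\top\eta_k|>t_\mu$, where $t_\mu$ gives this event probability $\mu$.

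**Proof:** Under the threshold rule, independence and symmetry give $\mathbb E[\eta_i|\mathcal I_{1:k}]=(1-\varsigma_i)\eta_i$ for $i\le k$. By (7), the excess MSE converges to
$$\mathbb E[\varsigma_1\eta_1^\top G^\top WG\eta_1]\ge\lambda_1\mathbb E[\varsigma_1(\varphi_1^\top\eta_1)^2]\ge\lambda_1\mu t_\mu^2. \tag{18}$$
Since $t_\mu^2\sim2\ln(1/\mu)$, the lower bound follows.

For the upper bound, let $\omega_j=\|G^\top WA^{|j|}G\|$ for $j\in\mathbb Z$. This sequence is summable, and $\omega_j\le\lambda_1$ because $A^\top WA\le W$. Under any strategy, the eavesdropper may estimate each encrypted $\eta_i$ by zero. Therefore
$$\begin{aligned}\sum_{t\le k}\mathbb E\|h_t-\hat h_t\|^2&\le\mathbb E\sum_{t\ge1}\Big\|\sum_{i\le\min\{t,k\}}\varsigma_iA^{t-i}G\eta_i\Big\|^2\\&\le\mathbb E\sum_{i,j\le k}\varsigma_i\varsigma_j\omega_{i-j}\|\eta_i\|\|\eta_j\|\le\sum_{i\le k}\mathbb E[\varsigma_iU_i],\end{aligned}$$
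where $U_i=\sum_{j\le k}\omega_{i-j}\|\eta_j\|^2$. For $0<s<1/(2\lambda_1)$,
$$\mathbb E[\mathrm e^{sU_i}]\le\beta_s\triangleq\prod_{j\in\mathbb Z}(1-2s\omega_j)^{-\bar m/2}<\infty.$$
Let $\mu_i=\Pr(\varsigma_i=1)$. Jensen's inequality, conditionally on $\varsigma_i=1$, gives $\mathbb E[\varsigma_iU_i]\le s^{-1}\mu_i\ln(\beta_s/\mu_i)$. The right-hand side is concave in $\mu_i$ and increasing on $[0,1/\mathrm e]$. Hence $\mathcal J(\mu)\le s^{-1}\mu\ln(\beta_s/\mu)$ for $\mu<1/\mathrm e$. Let $\mu\to0$ and then $s\to1/(2\lambda_1)$. $\square$

*Remark 4:* Let $\lambda^*$ be the largest eigenvalue of $WK^s\Sigma(K^s)^\top$. Since $GG^\top\le K^s\Sigma(K^s)^\top$, one has $\lambda_1\le\lambda^*$. Equality holds for $S=0$. It also holds for a suitable $\tilde S$ with $\bar m=1$, because then $G=K^s\Sigma^{1/2}\varphi$ with an arbitrary unit vector $\varphi$.

In [8], the budget is $\bar m\times\text{frequency}\le\mu$, and the optimized strategies give an excess MSE of at most $(\mu/\bar m)\mathrm{Tr}(G^\top WG)\le\lambda^*\mu$. For the same decisions, $S=0$ hides at least as much as any other $S$. Theorem 3 thus shows that the optimum over all $\tilde S$ and all causal strategies is $(2+o(1))\lambda^*\mu\ln(1/\mu)$.

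## IV. Discussion on Practical Issues

### A. What the sensor and the user need

The user only reads the flag $\varsigma_k$ and decrypts when it is set. No acknowledgments are required, and the seed is shared with nobody. The threshold strategy costs one inner product and one comparison per packet. The lossless strategy is heavier, because the sensor must compute moments of the $d$-dimensional distribution $\pi_t$. The theorems count encryptions only, and they assume exact arithmetic and no packet loss.

### B. Limits of the guarantees

The constant $c_n$ produced by the proof is very large. Theorem 1 identifies the optimal order and is not a tuned design. The budgets hold in expectation, and a restart causes a burst of encryptions. Losslessness concerns the conditional mean of the current state, and hence its MSE. It does not make the state independent of the intercepted packets, nor does it protect past increments.

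## V. Example

Both comparisons below are analytical.

First take a noisy random walk, $A=B=C=1$, with $S=0$ and $P_{0|0}=P^s_+$. Then $G^2=Q$ and $r=1$. By (8), every data-independent strategy gives
$$\mathbb E[P_{k|k}]=P^s_++Q\,\mathbb E[N_k].$$
With $O(\sqrt k)$ expected encryptions, its MSE is therefore $O(\sqrt k)$. At the same order of cost, Theorem 1 gives exactly the open-loop value $P^s_++Qk$.

Next take any stable system with $\bar m=1$, under Assumption 1. The first inequality in (18) is then an equality, and the threshold strategy has limiting excess MSE $\lambda_1(\mu+2t_\mu\phi(t_\mu))$. The table lists the excess MSE as a fraction of its value $\lambda_1$ under permanent encryption.

| Frequency $\mu$ | Stochastic or periodic [8] | Threshold |
|---|---|---|
| 0.20 | 0.200 | 0.650 |
| 0.10 | 0.100 | 0.439 |
| 0.01 | 0.010 | 0.084 |

The first row corresponds to the budget used in the stable mass-spring example of [8].

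## VI. Conclusion

When encryption decisions may depend on the data, intermittent encryption of innovations can impose the same MSE as permanent encryption. For a steady-state filter, the least expected cost is $\Phi_r(k)$ up to constants depending on the dimension. For unstable systems with $(A,G)$ stabilizable, a bounded gap costs $\Theta(\sqrt k)$ or $O(1)$ expected encryptions, according to whether a mode lies on the unit circle. For stable systems with a steady-state filter, a threshold rule is asymptotically optimal at small budgets. The sharp constants in Theorem 1 and the trade-off at intermediate budgets remain open.

## Appendix

### A. Proof of Lemma 1

By (5), $K^s_i\varepsilon_i=\mathbb E[K^s_i\varepsilon_i|S\varepsilon_i]+G_i\eta_i$. Iterating (2) gives
$$x_k=\bar x_k+h_k+(x_k-x^s_{k|k}).$$
The first term is a function of $S\varepsilon_1,\dots,S\varepsilon_k$, and hence of $\mathcal I_{1:k}$. The last term is centered and independent of $\varepsilon_1,\dots,\varepsilon_k$ and the seed, hence of $(h_k,\mathcal I_{1:k})$. This proves $x_{k|k}=\bar x_k+\hat h_k$ and the first identity in (7).

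Permanent encryption has $\hat h_k=0$, so $\mathfrak P_{k|k}=P^s_{k|k}+\mathrm{Cov}(h_k)$. The law of total covariance gives the second identity. For a data-independent strategy, $\hat h_k=\sum_{i\le k}(1-\varsigma_i)A^{k-i}G_i\eta_i$, and (8) follows. $\square$

### B. Proof of Lemma 2

Sums run over $k-\ell<i\le k$. Write $\varphi^\top A^{k-i}G_i\eta_i=a_i\zeta_i$, where $\zeta_i$ is a standard normal linear function of $\eta_i$. Put $Y=\varphi^\top h_k$ and
$$U=\ell^{-1/2}\sum\mathrm{sgn}(\zeta_i),\qquad U'=\ell^{-1/2}\sum(1-\varsigma_i)\,\mathrm{sgn}(\zeta_i).$$
Independence and the addition formula for the sine give
$$\mathbb E[Y\sin U]=\sqrt{2/\pi}\,\sin(\ell^{-1/2})\cos^{\ell-1}(\ell^{-1/2})\sum a_i\ge\frac1{3\sqrt\ell}\sum a_i.$$
Here we used $\sin x\ge x\sin1$ on $[0,1]$ and $\cos^{\ell-1}(\ell^{-1/2})\ge(1-\frac1{2\ell})^{\ell-1}\ge\frac12$.

The eavesdropper can compute $U'$, so $\mathbb E[Y\sin U']\le\mathbb E|\varphi^\top\hat h_k|$. Moreover,
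$$(\sin U-\sin U')^2\le2|U-U'|\le2(N_k-N_{k-\ell})/\sqrt\ell.$$
Applying the Cauchy–Schwarz inequality to $\mathbb E[Y(\sin U-\sin U')]$ yields (9). $\square$

### C. Proof of Lemma 3

Fix $\varphi\in\mathbb R^d$, and put $f(t)=\varphi^\top A^{-a-t}G$ and $E_t=\sum_{i=1}^t\|f(i)\|^2$. Then $E_T=\varphi^\top\Gamma\varphi$. The Cayley–Hamilton theorem for $A^{-s}$ gives
$$f(t)=\sum_{i=1}^dc_{i,s}f(t-is),\qquad\sum_i|c_{i,s}|\le(1+r^{-s})^d-1. \tag{19}$$

1) Let $t>T$ and $1\le s\le\lfloor T/d\rfloor$. Then $r^{-s}\le2$, so $\|f(t)\|^2\le9^d\sum_i\|f(t-is)\|^2$. Sum this inequality over $s$. There are at least $T/(2d)$ values of $s$, every index $t-is$ lies in $[1,t-1]$, and each index occurs at most $d$ times. Hence
$$\|f(t)\|^2\le(\beta/T)E_{t-1},\qquad\beta=2d^29^d.$$
It follows that $E_t\le(1+\beta/T)E_{t-1}$. For $T<t\le T+2dT$ we obtain $\|f(t)\|^2\le(L_d/T)E_T$ with $L_d=\beta\mathrm e^{2d\beta}$.

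2) Take $s=T$ in (19). The coefficients have absolute sum at most $\mathrm e^{1/3}-1<1/2$, so
$$\|f(t)\|\le\tfrac12\max_{1\le i\le d}\|f(t-iT)\|.$$
Consider the blocks $(T+jdT,\ T+(j+1)dT]$ for $j\ge0$. By induction on $t$, the maximum of $\|f\|$ on a block is at most half its maximum on the preceding block. Part 1 bounds the block $j=0$. $\square$

### D. Proof of Lemma 4

*Step 1: exact identities.* The initial density is nonnegative because $\sigma^2\|\psi\|R_\sigma\le1$. It integrates to one because $\pi_0$ is centered.

In an executed step, $\|b_t\|\le2\|g_t\|$, and hence $|u_t|\le\alpha_t$ on $\Theta$. The expression (12) vanishes unless $x=\alpha_t|\zeta_t|<1/2$. In that case it lies between $0$ and $(1-2x)(1+x)\le1$, so it is a probability. In addition, $|o_tu_t|\le1/2$ on $\Theta$.

We show by induction that the law of $\theta$ given $\mathcal G_t$ is $\pi_t$, and that
$$\mathbb E[X_t|\theta,\mathcal G_t]=M_t(\theta-\bar\theta_t). \tag{20}$$
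For $t=0$, (11) gives $\theta\sim\pi_0$ and $\mathbb E[X_0|\theta]=\sigma^2\theta$.

Given $(\theta,\mathcal G_{t-1})$, the pair $(\zeta_t,\gamma_t)$ is independent of $X_{t-1}$. By (12) and the symmetry of $\zeta_t$,
$$\Pr(\gamma_t=1|\theta,\mathcal G_{t-1})=p_t,\qquad\mathbb E[\gamma_t\zeta_t|\theta,\mathcal G_{t-1}]=\nu_tu_t(\theta).$$

Suppose $\zeta_t$ is hidden. Since $p_t$ does not depend on $\theta$, the law of $\theta$ is unchanged. The conditional mean of the sum increases by $g_t\nu_tu_t(\theta)/p_t$, which gives (20).

Suppose $\zeta_t$ is disclosed. Bayes' rule multiplies $\pi_{t-1}$ by $1-\zeta_tu_t$, which already has $\pi_{t-1}$-mean one. Hence $\bar\theta_t=\bar\theta_{t-1}-\zeta_tV_{t-1}b_t$. Since $M_{t-1}V_{t-1}b_t=g_t$,
$$M_{t-1}(\theta-\bar\theta_{t-1})+g_t\zeta_t=M_{t-1}(\theta-\bar\theta_t),$$
which is again (20).

Averaging (20) over $\theta$ proves statement 1. Statement 2 follows from $p_t\le2\alpha_t$, with $c=8R_\sigma$. By (20), $\mathbb E[X_\ell\chi^\top|\mathcal G_\ell]=\Omega$. Also $\mathbb E[\chi|\mathcal G_\ell]=0$ and $\|\chi\|\le2\sqrt d$. Together with the output test, these facts prove statement 4.

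It remains to choose $\sigma$ and $\epsilon$ so that statement 3 holds. After an abort we set $g_t=b_t=0$, which freezes all quantities.

*Step 2: two approximations.* Fix $\sigma$ and let $\epsilon\le1/(8R_\sigma)$, so that $2\alpha_t\le1$. Since $\mathbb E\min\{1,|\zeta_t|\}\ge1/2$ and $\mathbb E|\zeta_t|^3\le2$, we have $p_t\ge\alpha_t$ and $0\le1-\nu_t\le4\alpha_t$.

Put $\bar M_t=\sigma^2I+\sum_{i\le t}g_ib_i^\top$. Omitting terms with $g_i=0$,
$$M_t-\bar M_t=\sum_{i\le t}\nu_i\Big(\frac{\gamma_i}{p_i}-1\Big)g_ib_i^\top-\sum_{i\le t}(1-\nu_i)g_ib_i^\top.$$
The first sum is a martingale. Its $i$th increment has mean squared Frobenius norm at most $4\|g_i\|^4/\alpha_i$, and these bounds add up to at most $L\epsilon/R_\sigma$. The second sum has norm at most $32R_\sigma L\epsilon$.

Next, $|\ln(1-x)+x+x^2/2|\le|x|^3$ for $|x|\le1/2$. By (13), the density of $\pi_t$ on $\Theta$ is therefore proportional to
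$$\exp\big(l_t^\top\theta-\tfrac12\theta^\top\Lambda_t\theta+\Upsilon_t(\theta)\big) \tag{21}$$
for some $\mathcal G_t$-measurable vector $l_t$, where
$$\sup_\Theta|\Upsilon_t|\le\frac{R_\sigma^2}2\Big\|\sum_{i\le t}(o_i^2-1)b_ib_i^\top\Big\|+\sum_i\alpha_i^3|\zeta_i|^3.$$
We have $\mathbb E[o_i^2|\mathcal G_{i-1}]=\nu_i$. Thus the matrix sum is a martingale with mean squared Frobenius norm at most $48L\epsilon^2$, plus a term of norm at most $64R_\sigma L\epsilon$. The last sum has expectation at most $2(4R_\sigma)^3L\epsilon$.

All these bounds are independent of $\ell$ and vanish as $\epsilon\to0$. By Doob's and Markov's inequalities, there is $\epsilon=\epsilon(d,L,\sigma)$ such that, with probability at least $7/8$,
$$\sup_t\|M_t-\bar M_t\|\le\sigma^7,\qquad\sup_t\sup_\Theta|\Upsilon_t|\le\sigma^7. \tag{22}$$

The sequence $\bar\theta_t=\mathbb E[\theta|\mathcal G_t]$ is also a martingale, and $\mathbb E\|\theta\|^2\le d/\sigma^2$. By Doob's inequality,
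$$\sup_t\|\bar\theta_t\|\le R_\sigma/4 \tag{23}$$
fails with probability at most $256d^2\sigma^2$, which is at most $1/8$ for small $\sigma$.

It now suffices to show that (22) and (23) exclude an abort when $\sigma$ is small in terms of $(d,L)$. We assume both from here on. The constants in $O(\cdot)$ depend only on $(d,L)$.

*Step 3: the posterior is nearly Gaussian.* Let $\tilde\pi_t$ be the distribution (21) on $\Theta$ with $\Upsilon_t$ removed, and let $\theta^*$ be its mode. By (22), the density of $\pi_t$ relative to $\tilde\pi_t$ lies between $\exp(-2\sigma^7)$ and $\exp(2\sigma^7)$.

The set $\Theta$ is convex and $\Lambda_t\ge\sigma^2I$. Hence, along each ray from $\theta^*$, the density of $\tilde\pi_t$ at distance $s$ equals $\exp(-\sigma^2s^2/2)$ times a nonincreasing function of $s$. A nonincreasing weight cannot increase the mean of $s^2$. Comparison with $\mathcal N(\theta^*,\sigma^{-2}I)$ in polar coordinates thus gives $\mathbb E_{\tilde\pi_t}\|\theta-\theta^*\|^2\le d/\sigma^2$.

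For small $\sigma$, it follows that $\|\bar\theta_t-\theta^*\|\le2\sqrt d/\sigma\le R_\sigma/4$. By (23), $\|\theta^*\|\le R_\sigma/2$. So the mode is interior and equals $\Lambda_t^{-1}l_t$.

Let $\xi=\Lambda_t^{1/2}(\theta-\theta^*)$. Under $\tilde\pi_t$, this is a standard normal vector conditioned on a set that contains the centered ball of radius $\sigma R_\sigma/2=1/(8\sqrt d\,\sigma)$. Gaussian tails outside this ball decay faster than any power of $\sigma$. Hence the density $f_t$ of $\xi$ under $\pi_t$ satisfies
$$\int(1+\|\xi\|^2)\,|f_t(\xi)-\phi(\xi)|\,\mathrm d\xi=O(\sigma^7). \tag{24}$$
In particular, $\xi$ has mean $O(\sigma^7)$ and covariance $I+O(\sigma^7)$. Since $\|\Lambda_t^{-1}\|\le\sigma^{-2}$, we get $V_t=\Lambda_t^{-1}+O(\sigma^5)$.

*Step 4: no abort occurs.* Put $F_t=\bar M_t\Lambda_t^{-1}$, so that $F_0=I$. Using $\|\bar M_t\|\le1+2L$, (22) and Step 3,
$$M_tV_t=F_t+O(\sigma^5)$$
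uniformly in $t$. The definitions of $\bar M_t$, $\Lambda_t$ and $b_t$ give the exact recursion
$$(F_t-F_{t-1})\Lambda_t=(g_t-F_{t-1}b_t)b_t^\top=(M_{t-1}V_{t-1}-F_{t-1})\,b_tb_t^\top.$$
Since $\sum_t\|b_t\|^2\le4L$, summation yields
$$F_t=I+O(\sigma^3),\qquad M_tV_t=I+O(\sigma^3) \tag{25}$$
for all $t$. For small $\sigma$, every step therefore passes its test.

Finally, let $\ell<\infty$. By (25), $\|b_t-g_t\|=O(\sigma^3)\|g_t\|$. Hence $\Lambda_\ell=\Gamma'+\sigma^2I+O(\sigma^3)\ge\Gamma'$ for small $\sigma$. By (22) and (25), $M_\ell=\Lambda_\ell+O(\sigma^3)$, so
$$\Lambda_\ell^{-1/2}M_\ell\Lambda_\ell^{-1/2}=I+O(\sigma).$$
Let $\bar\xi=O(\sigma^7)$ be the mean of $\xi$ at time $\ell$. Under the standard normal law, the map $y\mapsto\mathbb E[(\xi-y)\,\mathrm{sgn}(\xi-y)^\top]$ is smooth and equals $\sqrt{2/\pi}\,I$ at $y=0$. With (24), this gives
$$\Lambda_\ell^{-1/2}\Omega=\Lambda_\ell^{-1/2}M_\ell\Lambda_\ell^{-1/2}\ \mathbb E_{\pi_\ell}\big[(\xi-\bar\xi)\,\mathrm{sgn}(\xi-\bar\xi)^\top\big]=\sqrt{2/\pi}\,I+O(\sigma).$$
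For small $\sigma$, the matrix $\Omega$ is thus invertible, and $\|\Omega^{-1}\Gamma'^{1/2}\|\le\|\Omega^{-1}\Lambda_\ell^{1/2}\|\le2$. So the output test is passed as well.

Fix $\sigma=\sigma(d,L)$ small enough for all these requirements, and then choose $\epsilon$ as in Step 2. The stage aborts with probability at most $1/8+1/8$, which proves statement 3. $\square$
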